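# Drift Amplification in Adaptive Federated Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive federated optimizers such as FedAdagrad, FedAdam and FedYogi rescale the averaged client update coordinate by coordinate. Existing guarantees multiply the client drift by the condition number of this rescaling. We show that such amplification does occur, and we determine its size for $L$-smooth nonconvex clients under full participation. Consider identical clients with exact gradients that take $K\ge3$ local steps of an arbitrarily small size $\eta_l$. Once the dimension $d$ is of order $(\eta_lKL)^{-4}$, FedAdagrad can drive the loss to infinity at every server learning rate. So can FedAdam and FedYogi (the latter with $\beta_2\ge1/4$) when the adaptivity parameter is small. We prove matching upper bounds for the methods without momentum. With exact, bounded gradients and Lipschitz Hessians, we find the exact worst-case error of FedAdagrad, and of FedAdam with small server steps, as $\eta_lKL\to0$. For FedAdagrad it blows up at $(K^2-1)\eta_l^2L^2\sqrt d=12$. Finally, the exponent in the condition $\eta_l\lesssim T^{-1/6}$ of Reddi et al. (2021) improves to $1/10$, and no further, with exact gradients. With noisy gradients it cannot be improved.

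## 1 Introduction

In federated learning, clients save communication by taking several gradient steps before reporting to a server. FedAvg (McMahan et al., 2017) averages the resulting models. Reddi et al. (2021) instead treat the average displacement as a *pseudo-gradient* and pass it to Adagrad, Adam or Yogi. The pseudo-gradient differs from the gradient of the global loss because each client follows its own trajectory. This error is known as *client drift*.

Let $\varepsilon=\eta_lKL$ measure the amount of local work. FedAvg is safe whenever $\varepsilon$ is below an absolute constant. Drift then contributes $O(\varepsilon^2\sigma_g^2+\varepsilon^2\sigma_l^2/K)$ to the squared gradient norm, where $\sigma_g$ measures heterogeneity and $\sigma_l$ measures noise. In the bounds of Reddi et al., this contribution is multiplied by a bound $\kappa$ on the ratio between the server's largest and smallest coordinate learning rates. Their proofs also need $\kappa\varepsilon^2\lesssim1$. Since the purpose of adaptivity is to make this ratio large, it matters whether these costs are real.

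In this paper, we show that the correct drift term is

$$\mathcal D(\kappa)=\varepsilon^2\sigma_g^2+\kappa\varepsilon^4\sigma_g^2+\kappa\varepsilon^2\frac{\sigma_l^2}{K},\tag{1}$$

and that the correct condition is $\kappa\varepsilon^4\lesssim1$. With exact gradients, the pseudo-gradient is the gradient of a nearby function, up to an error of order $\varepsilon^2$. Only this small error is amplified. Beyond the threshold, however, it can make the server climb the loss forever.

**Main contributions** All results assume full participation and Assumptions 1–3 below. The upper bounds take $\beta_1=0$, as in Reddi et al. The examples allow every $\beta_1\in[0,1)$.

- We prove bounds with drift term (1) for all three optimizers under the condition $\kappa\varepsilon^4\le1$ (Theorems 1 and 2).
- For $K\ge3$ and $d\gtrsim\varepsilon^{-4}$, we construct a loss on which FedAdagrad diverges without noise or heterogeneity. FedAdam and FedYogi (with $\beta_2\ge1/4$) also diverge on it when $\kappa\gtrsim\varepsilon^{-4}$. FedAvg converges on this loss (Theorem 4).
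- For exact gradients and Lipschitz Hessians, we determine the worst-case error of FedAdagrad, and of FedAdam with small server steps, including constants, in the limit $\varepsilon\to0$ (Corollary 1).
- For $K\ge3$, we find how quickly FedAdagrad's client learning rate must shrink with the horizon $T$, over the problems for which the other terms in the bound of Reddi et al. vanish. The critical rate is $T^{-1/10}$ without noise and $T^{-1/6}$ with it (Corollary 2).

**Related work** The closest upper bounds are those of Reddi et al. (2021) and Y. Wang et al. (2022). The latter handle momentum for an AMSGrad variant, but still multiply the whole drift by the condition number. Z. Wang et al. (2026) analyze a method with a scalar adaptive step and decaying local steps. They observe accuracy floors for FedAdagrad in experiments. Khaled et al. (2025) study non-adaptive server optimizers for identical convex clients. We know of no earlier lower bound on the amplification of drift by server adaptivity.

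Known failure examples have other causes. Those of Reddi et al. (2018) for Adam use noisy or changing losses, and J. Wang et al. (2021) study bias from *client* preconditioners. Karimireddy et al. (2020) and Glasgow et al. (2022) give lower bounds on the drift of FedAvg.

For quadratic clients the pseudo-gradient is the gradient of a surrogate loss (Charles & Konečný, 2021), and M. Wang (2026) determines the worst-case bias of its minimizer. Charles & Rush (2022) show that in general there is no surrogate, and that FedAvg can cycle. Our results quantify how far the pseudo-gradient is from a gradient field and how an adaptive server magnifies the difference.

We also borrow several ideas. The leading correction to a sequence of gradient steps is known to be a gradient (Nichol et al., 2018; Barrett & Dherin, 2021). Moreau envelopes are a standard tool in federated learning (Dinh et al., 2020). Our noisy example uses transport by state-dependent noise (Büttiker, 1987).

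**Notation** The norm $\|\cdot\|$ is Euclidean, and $\|a\|_P^2=\langle a,Pa\rangle$. Squares, roots and quotients of vectors act coordinatewise. We write $\mathbb E_t$ for expectation given the history before round $t$.

## 2 Federated Learning and the Pseudo-Gradient

We minimize $f=\frac1m\sum_{i=1}^mF_i$ over $\mathbb R^d$, where $F_i(x)=\mathbb E f_i(x,Z)$ and $f_*=\inf f>-\infty$. Each local step uses an unbiased gradient $\nabla f_i(x,Z)$ computed from a fresh independent sample. Our first three assumptions are those of Reddi et al., with the local variance condition read as an upper bound.

**Assumption 1 (Lipschitz Gradient).** Every $\nabla F_i$ is $L$-Lipschitz.

**Assumption 2 (Bounded Variance).** For all $x,i,j$, the $j$th coordinate of $\nabla f_i(x,Z)$ has variance at most $\sigma_{l,j}^2$, and $\frac1m\sum_i(\partial_jF_i(x)-\partial_jf(x))^2\le\sigma_{g,j}^2$. We put $\sigma_l^2=\sum_j\sigma_{l,j}^2$ and $\sigma_g^2=\sum_j\sigma_{g,j}^2$.

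**Assumption 3 (Bounded Gradients).** We always have $\|\nabla f_i(x,Z)\|_\infty\le G$.

The next assumption is needed only for exact constants.

**Assumption 4 (Lipschitz Hessian).** Every $\nabla^2F_i$ is $M$-Lipschitz, and $\|\nabla F_i\|\le B$.

Throughout, $K\ge2$. Algorithm 1 states the three methods with the averaged update divided by $-\eta_lK$. This leaves the iterates unchanged if the adaptivity parameter $\tau>0$ is replaced by $\nu=\tau/(\eta_lK)$.

> **Algorithm 1: FedAdagrad, FedYogi and FedAdam**
>
> Start from $x_0$, $\mu_{-1}=0$ and $v_{-1}=\nu^2$, with $\beta_1,\beta_2\in[0,1)$. For $t=0,1,\dots$:
>
> 1. Each client takes $K$ stochastic gradient steps of size $\eta_l$ from $x_t$.
> 2. Let $g_t$ be the average of the $mK$ gradients used, and set $\mu_t=\beta_1\mu_{t-1}+(1-\beta_1)g_t$.
> 3. Update the accumulator:
>    - FedAdagrad: $v_t=v_{t-1}+g_t^2$.
>    - FedYogi: $v_t=v_{t-1}-(1-\beta_2)g_t^2\operatorname{sign}(v_{t-1}-g_t^2)$.
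>    - FedAdam: $v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2$.
> 4. Set $x_{t+1}=x_t-\eta\,\mu_t/(\sqrt{v_t}+\nu)$.

With exact gradients, $g_t$ is a function $g(x_t)$ of the server model. We use the quantities

$$\varepsilon=\eta_lKL,\qquad\theta=\frac{(K^2-1)\eta_l^2L^2}{12},\qquad\kappa=1+\frac G\nu,\qquad\kappa_T=1+\frac{G\sqrt T}{2\nu}.$$

Note that $\varepsilon^2/16\le\theta\le\varepsilon^2/12$. We also write $R_0=f(x_0)-f_*+\eta_lK\sigma_g^2$.

## 3 Upper Bounds

We begin with FedAdagrad. All proofs are in Appendix A.

**Theorem 1.** Suppose Assumptions 1–3 hold, $\beta_1=0$, $\varepsilon\le1/16$ and $\kappa_T\varepsilon^4\le1$. For every $\eta>0$, FedAdagrad satisfies

$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|^2=O\!\left(\Big[\frac G{\sqrt T}+\frac\nu T\Big]\Big[\frac{R_0}\eta+\frac{dG^2}\nu+\eta Ld\log\Big(1+\frac{TG^2}{\nu^2}\Big)\Big]+\mathcal D(\kappa_T)\right).$$

The first bound in Theorem 1 of Reddi et al. has this form, with drift term $\kappa_T\varepsilon^2(\sigma_g^2+\sigma_l^2/K)$. Apart from $\varepsilon\le1/16$, their condition and ours are, respectively,

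$$\eta_lK\lesssim T^{-1/6}\Big[\frac{\tau}{L^2G}\Big]^{1/3}\qquad\text{and}\qquad\eta_lK\lesssim T^{-1/10}\Big[\frac{\tau}{L^4G}\Big]^{1/5}.$$

**Analysis of FedAdam and FedYogi** For these methods the ratio of coordinate learning rates stays bounded as $T$ grows.

**Theorem 2.** Suppose Assumptions 1–3 hold, $\beta_1=0$, $\varepsilon\le1/16$, $\kappa\varepsilon^4\le1$ and $\eta L\le\nu$. Then FedAdam and FedYogi satisfy

$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|^2=O\!\left(\frac{\kappa\nu R_0}{\eta T}+\frac{\kappa\sigma_l^2}{mK}+\mathcal D(\kappa)\right).$$

Theorem 2 of Reddi et al. requires $\kappa\le65/64$, and in that range it has a better variance term. Our theorem allows $\kappa$ up to $\varepsilon^{-4}$.

**Exact gradients** Without noise we can track constants. We can also run FedAdagrad indefinitely, with the dimension taking the place of $\kappa_T$.

**Theorem 3.** Suppose Assumptions 1–3 hold with $\sigma_l=0$, and let $\beta_1=0$ and $\varepsilon\le1/16$. Put $A=\Gamma\theta^2$, where

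- $\Gamma=d$ for FedAdagrad, with any $\eta,\tau>0$;
- $\Gamma=\dfrac{(\kappa+1)^2}{4\kappa(1-\eta L/\nu)}$ for FedAdam, with $\eta L<\nu\le G$.

Let $c=2(1-\varepsilon)^{-3}$. Under Assumption 4, one may instead take $c=1+C\varepsilon(1+MB/L^2)$ for an absolute constant $C$. If $c^2A<1$, then

$$\liminf_{t\to\infty}\|\nabla f(x_t)\|\le\frac{c\sqrt A+2\varepsilon}{\sqrt{1-c^2A}}\;\sigma_g .$$

## 4 Lower Bounds

Our three examples share one mechanism. The loss has a large slope in one coordinate and a tiny average slope in many others. Local steps reverse the sign of the tiny slopes in the pseudo-gradient. An adaptive server gives those coordinates large learning rates, so it loses more in them than it gains in the first coordinate.

**Theorem 4 (Identical clients).** There is an absolute constant $C$ with the following property. Let $K\ge3$, $0<\varepsilon\le1$ and $d\ge C\varepsilon^{-4}$. There is a problem satisfying Assumptions 1–3, with $F_i=f$ for all $i$ and exact gradients, such that

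$$\|\nabla f(x_t)\|\ge G/4\ \text{ for all }t,\qquad f(x_t)\to\infty .$$

This holds for FedAdagrad with any $\tau$, for FedAdam if $\kappa\ge C\varepsilon^{-4}$, and for FedYogi if $\kappa\ge C\varepsilon^{-4}$ and $\beta_2\ge1/4$. It holds for every $\eta>0$ and $\beta_1$, from every $x_0$ in a half-space that depends on the hyperparameters. For FedAdagrad, the half-space contains a point with $f(x_0)-f_*\le C(G^2/L+\eta\nu\varepsilon^{-4})$.

On this problem FedAvg is gradient descent with a step below $1/L$, so its gradients tend to zero. The next example attains the constants of Theorem 3.

**Theorem 5 (Sharp constants).** Fix $L,\sigma_g,\delta>0$, $0<\gamma<G$ and $\beta_2\in(0,1)$. There are $\varepsilon_0,M,B,C>0$, depending only on these numbers, with the following property. Define

$$A_\gamma=\theta^2d\ \ \text{(FedAdagrad)},\qquad A_\gamma=\frac{\theta^2\gamma}{4\nu}\ \ \text{(FedAdam)},\qquad A_\gamma=\frac{\sqrt{\beta_2}\,\theta^2\gamma}{4\nu}\ \ \text{(FedYogi)}.$$

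For the last two methods, assume $d\ge C\varepsilon^{-4}$. Suppose $\varepsilon\le\varepsilon_0$ and

$$A_\gamma\ge(1+\delta)\frac{\gamma^2}{\gamma^2+\sigma_g^2}.$$

Then there is a four-client problem with exact gradients and convex $f$ that satisfies Assumptions 1–4 and behaves as follows. For every $\eta>0$ and $\beta_1$, some $x_0$ gives $\|\nabla f(x_t)\|\ge\gamma$ for all $t$ and $f(x_t)\to\infty$.

**Corollary 1 (Exact worst-case error).** Fix $A>0$. Consider sequences of runs with exact gradients, $\beta_1=0$ and $\varepsilon\to0$, whose problems satisfy Assumptions 1–4 with fixed positive constants $L,G,\sigma_g,M,B$. For FedAdagrad, require $\theta^2d\to A$. For FedAdam, require $\theta^2\kappa/4\to A$ and $\eta L/\nu\to0$, with $d$ unrestricted. For each of the two methods, the supremum over all such constants and sequences is

$$\sup\ \limsup_{\varepsilon\to0}\ \liminf_{t\to\infty}\frac{\|\nabla f(x_t)\|^2}{\sigma_g^2}=\begin{cases}\dfrac A{1-A},&A<1,\\[2mm]\infty,&A\ge1.\end{cases}$$

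In this limit, the critical client learning rates are therefore

$$\eta_l^*\sim\frac{\sqrt{12}}{L\sqrt{K^2-1}}\;d^{-1/4}\ \ \text{(FedAdagrad)},\qquad\eta_l^*\sim\left[\frac{576\,\tau}{K(K^2-1)^2L^4G}\right]^{1/5}\ \ \text{(FedAdam)}.$$

Without Assumption 4, Theorems 3 and 5 still locate them within factors of $\sqrt2$ and $4^{1/5}$, respectively.

**Noisy gradients** Drift caused by noise is amplified already at first order in $\varepsilon$.

**Theorem 6 (Noise).** There is an absolute constant $C$ with the following property. Let $\varepsilon\le1/16$, $\sigma_l>0$ and $\Lambda=KG^2/(\varepsilon^2\sigma_l^2)\ge1$, and let $d\ge C(\Lambda+K\sigma_l^2/G^2)$. Run FedAdagrad, or FedAdam with $\kappa\ge C\Lambda$, or FedYogi with $\kappa\ge C\Lambda$ and $\beta_2\ge1/4$, using any $\eta>0$ and $\beta_1$. For every $T$ and every even $m\ge CT/\varepsilon^2$, there is a problem satisfying Assumptions 1–3, with $\sigma_g\le\varepsilon\sigma_l/\sqrt K$, on which

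$$\min_{t<T}\mathbb E\|\nabla f(x_t)\|^2\ge G^2/8 .$$

The loss $f$ and the starting point do not depend on $m$ or $T$. For FedAdagrad, $f(x_0)-f_*\le C((G^2+\sigma_l^2)/L+\eta\nu\Lambda)$.

**Corollary 2 (Decay exponents).** Fix $K\ge3$, positive $L,G,\sigma_g,\eta,\tau$, and $\sigma_l\ge0$. Run FedAdagrad with $\beta_1=0$ for $T$ rounds at $\eta_l=T^{-\alpha}$, where $0<\alpha\le1/2$. Say that $\alpha$ *suffices* if $\min_{t<T}\mathbb E\|\nabla f(x_t)\|^2\to0$ for every sequence of problems, indexed by $T$ and with any numbers of clients, that satisfies Assumptions 1–3 and

$$f(x_0)-f_*+d\log T=o(\sqrt T).$$

Put $\alpha^*=1/10$ if $\sigma_l=0$, and $\alpha^*=1/6$ otherwise. Then every $\alpha>\alpha^*$ suffices, and no $\alpha<\alpha^*$ does.

The growth restriction is the one that makes the non-drift terms vanish in the first bound of Reddi et al.

**Remark 1.** Each term of (1) is needed in Theorem 2. Corollary 1 attains the second term for each fixed value of $\kappa\varepsilon^4$ as $\varepsilon\to0$. Theorem 6 with $\kappa=C\Lambda$ attains the third. In both cases $G$ is chosen relative to the variances.

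The first term is the usual fixed-point bias of FedAvg. To see this, take $d=1$, $m=2$, $\sigma_g\le G$, $x_0=\sigma_g/L$ and

$$F_1'(x)=\min\{\max\{Lx,0\},\sigma_g\},\qquad F_2'\equiv-\frac{\sigma_g}K\sum_{k<K}(1-\eta_lL)^k .$$

Then $g(x_0)=0$, so the server never moves, while $f'(x_0)\ge\varepsilon\sigma_g/10$ for $\varepsilon\le1/16$.

**Discussion.**

(i) **Comparison of convergence rates.** The examples are consistent with the $O(1/\sqrt{mKT})$ rate of Reddi et al., which uses $\eta_l\propto T^{-1/2}$. They limit how far $\eta_l$ can be raised and $\tau$ lowered.

(ii) **Learning rates.** No constant server learning rate removes the failure. With exact gradients, FedAdagrad's threshold depends on neither $\eta$ nor $\tau$, so it must be met by tuning $\eta_l$ or $K$.

(iii) **Degree of adaptivity.** The condition $\kappa\varepsilon^4\le1$ in Theorem 2 holds once $\tau\ge2\varepsilon^4\eta_lKG$. The earlier analysis needs $\tau\ge64\eta_lKG$.

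(iv) **Scope.** The examples have nonconvex clients and high dimension, and they depend on $\eta_l$ and $K$. They constrain worst-case guarantees and make no prediction about typical training runs.

## 5 Conclusion

Server adaptivity amplifies the part of client drift that is not a gradient. That part has second order in the client learning rate with exact gradients, and can have first order with noise. This determines how far the drift terms and the corresponding learning rate conditions of Reddi et al. can be improved. Open directions include the exact constant without Lipschitz Hessians, and matching upper bounds with momentum or client sampling.

## A Proof of Results

### A.1 Main Challenges

Comparing $g$ with $\nabla f$ leaves an error of order $\varepsilon$, which the preconditioner then multiplies. We instead compare $g$ with the gradient of an average of Moreau envelopes. We return to $\nabla f$ only after the preconditioner has been removed.

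For the lower bounds, the remaining error must keep its sign along an infinite trajectory. With exact gradients, we use symmetry to make the pseudo-gradient exactly constant along the trajectory. The server's behavior is then explicit, even with momentum.

We write $P_t=\operatorname{diag}(1/(\sqrt{v_t}+\nu))$ and $N(x)^2=\|\nabla f(x)\|^2+\sigma_g^2$. Assumption 2 gives $\frac1m\sum_i\|\nabla F_i(x)\|^2\le N(x)^2$.

### A.2 Proof of Theorem 1

Let $F_i^{(0)}=F_i$, and define

$$F_i^{(k)}(x)=\min_y\Big\{F_i(y)+\frac{\|y-x\|^2}{2k\eta_l}\Big\}\quad(k\ge1),\qquad\Phi=\frac1{mK}\sum_{i=1}^m\sum_{k=0}^{K-1}F_i^{(k)}.$$

**Lemma 1.** Under Assumptions 1–3 and $\varepsilon\le1/16$, the following hold.

(a) $\Phi(x+p)\le\Phi(x)+\langle\nabla\Phi(x),p\rangle+\frac L2\|p\|^2$. Also $\|\nabla\Phi\|_\infty\le G$ and $f_*-\eta_lK\sigma_g^2\le\Phi\le f$.

(b) $\|g-\nabla f\|\le\varepsilon N$ and $\|\nabla\Phi-\nabla f\|\le\varepsilon N$.

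(c) $\|g-\nabla\Phi\|\le2(1-\varepsilon)^{-2}\theta N\le\varepsilon^2N/5$.

(d) Under Assumption 4, $\|g-\nabla\Phi/(1+\theta)\|\le(1+O(\varepsilon'))\theta N$, where $\varepsilon'=\varepsilon(1+MB/L^2)$.

*Proof.* Fix $x$ and a client loss $F$. The minimization defining $F^{(k)}$ is strongly convex. Its solution $y_k$ satisfies the standard identities

$$y_k=x-k\eta_lb_k,\qquad b_k:=\nabla F(y_k)=\nabla F^{(k)}(x).$$

Using $y_k+p$ as a candidate at $x+p$ gives the first inequality of (a). The bounds $\|\nabla\Phi\|_\infty\le G$ and $\Phi\le f$ are immediate. Inserting the quadratic lower bound on $F$ gives

$$F^{(k)}(x)\ge F(x)-\frac{k\eta_l\|\nabla F(x)\|^2}{2(1-\varepsilon)}.$$

Hence $\Phi\ge f-\eta_lKN^2$. Since $\|\nabla f\|^2\le2L(f-f_*)$, this completes (a).

Let $z_k$ be the exact local iterates from $z_0=x$, and put $a_k=\nabla F(z_k)$. Smoothness gives $\|a_{k+1}-a_k\|\le\eta_lL\|a_k\|$ and $\|b_k-a_0\|\le k\eta_lL\|b_k\|$. Thus $\|a_k\|,\|b_k\|\le\|a_0\|/(1-\varepsilon)$, and for $j\le k$,

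$$\|a_k-a_j\|\le\frac{(k-j)\eta_lL}{1-\varepsilon}\|a_0\|,\qquad\|b_k-a_0\|\le\frac{k\eta_lL}{1-\varepsilon}\|a_0\|.\tag{2}$$

Averaging over $k$ and the clients proves (b). Next,

$$z_k-y_k=k\eta_l(b_k-a_k)+\eta_l\sum_{j<k}(a_k-a_j).\tag{3}$$

Combining (2), (3) and $\|a_k-b_k\|\le L\|z_k-y_k\|$ yields

$$\|a_k-b_k\|\le L\|z_k-y_k\|\le\frac{k(k+1)}2\cdot\frac{\eta_l^2L^2}{(1-\varepsilon)^2}\|a_0\|.\tag{4}$$

The average of $k(k+1)/2$ over $0\le k<K$ is $(K^2-1)/6$, which proves (c).

For (d), let $H=\nabla^2F(x)$. All $z_k$ and $y_k$ lie within distance $\eta_lKB$ of $x$. In that ball,

$$\nabla F(p)-\nabla F(p')=H(p-p')+O(\varepsilon'L\|p-p'\|).$$

With (2), this gives $a_k-a_j=-(k-j)\eta_l\big(Ha_0+O(\varepsilon'L\|a_0\|)\big)$. Substitute this into (3), bound the first term of (3) by (4), and apply the expansion once more. We obtain

$$b_k-a_k=\frac{k(k+1)}2\eta_l^2\big(H^2a_0+O(\varepsilon'L^2\|a_0\|)\big).$$

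Writing bars for averages over $k$, we conclude that

$$\bar b-(1+\theta)\bar a=\theta\,(2H^2/L^2-I)a_0+O(\varepsilon'\theta\|a_0\|).$$

The matrix $2H^2/L^2-I$ has norm at most one. Average over the clients and divide by $1+\theta$. ∎

**Lemma 2.** Under the same hypotheses, $g_t=g(x_t)+\xi_t+\zeta_t$, where

$$\mathbb E_t\xi_t=0,\qquad\|\xi_t\|_\infty\le2G,\qquad\mathbb E_t\|\xi_t\|^2\le\frac{\sigma_l^2}{mK},\qquad\mathbb E_t\|\zeta_t\|^2\le\frac{\varepsilon^2\sigma_l^2}K .$$

*Proof.* Let $\xi_t$ be the average of the $mK$ sampling errors. These are martingale differences, which gives the first three claims.

For one client, let $\delta_k$ be the root mean square distance between its noisy and exact local iterates. Then $\delta_k\le\eta_l\sqrt k\,\sigma_l+\eta_lL\sum_{j<k}\delta_j$. By induction, $\delta_k\le\eta_l\sqrt k\,\sigma_l/(1-\varepsilon)$. The remainder $\zeta_t$ averages the differences of $\nabla F_i$ along the two trajectories. Therefore $\mathbb E_t\|\zeta_t\|^2\le L^2\eta_l^2K\sigma_l^2/(2(1-\varepsilon)^2)\le\varepsilon^2\sigma_l^2/K$. ∎

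We now prove the theorem. Put $h_t=\nabla\Phi(x_t)$. By Lemma 1(a),

$$\Phi(x_t)-\Phi(x_{t+1})\ge\eta\langle h_t,P_tg_t\rangle-\frac{\eta^2L}2\|P_tg_t\|^2.\tag{5}$$

Write $g_t=h_t+r_t+\xi_t$. Lemmas 1(c) and 2 give $\mathbb E_t\|r_t\|^2\le\frac2{25}\varepsilon^4N(x_t)^2+2\varepsilon^2\sigma_l^2/K$. The diagonal entries of $P_t$ lie in $[1/(2\nu\kappa_T),1/(2\nu)]$. By Young's inequality,

$$\langle h_t,P_tg_t\rangle\ge\frac{\|h_t\|^2}{4\nu\kappa_T}-\frac{\|r_t\|^2}{4\nu}+\langle h_t,P_t\xi_t\rangle .$$

**Bounding the noise term.** We have $\mathbb E_t\langle h_t,P_{t-1}\xi_t\rangle=0$, and $P_t$ is nonincreasing. Hence

$$\Big|\sum_{t<T}\mathbb E\langle h_t,P_t\xi_t\rangle\Big|\le2G^2\,\mathbb E\sum_{t<T}\operatorname{tr}(P_{t-1}-P_t)\le\frac{dG^2}\nu .$$

**Bounding the quadratic term.** Since $g_{t,j}^2/v_{t,j}\le\log(v_{t,j}/v_{t-1,j})$,

$$\sum_{t<T}\|P_tg_t\|^2\le\sum_{j=1}^d\log\frac{v_{T-1,j}}{\nu^2}\le d\log\Big(1+\frac{TG^2}{\nu^2}\Big).\tag{6}$$

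**Combining the bounds.** Let $X$ and $Y$ be the averages of $\mathbb E\|\nabla f(x_t)\|^2$ and $\mathbb E\|h_t\|^2$ over $t<T$. Summing (5) gives

$$Y\le\frac{4\nu\kappa_T}T\Big[\frac{R_0}\eta+\frac{dG^2}\nu+\frac{\eta Ld}2\log\Big(1+\frac{TG^2}{\nu^2}\Big)\Big]+\frac{2\kappa_T\varepsilon^4}{25}(X+\sigma_g^2)+\frac{2\kappa_T\varepsilon^2\sigma_l^2}K .$$

Lemma 1(b) gives

$$X\le2Y+2\varepsilon^2(X+\sigma_g^2).\tag{7}$$

After substitution, the coefficient of $X$ on the right is at most $4/25+1/128$. Rearranging proves the theorem. ∎

### A.3 Proof of Theorem 2

For both methods, induction gives $0\le v_{t,j}\le\max\{\nu^2,2G^2\}$. So the diagonal entries of $P_t$ lie in $[1/(2\kappa\nu),1/\nu]$. In (5), use the identity

$$2\langle h_t,P_tg_t\rangle=\|h_t\|_{P_t}^2+\|g_t\|_{P_t}^2-\|g_t-h_t\|_{P_t}^2$$

and the bound $\eta L\|P_tg_t\|^2\le\|g_t\|_{P_t}^2$. Summing over $t$ and applying Lemmas 1 and 2 gives

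$$Y\le\frac{4\kappa\nu R_0}{\eta T}+6\kappa\Big[\frac{\varepsilon^4}{25}(X+\sigma_g^2)+\frac{\sigma_l^2}{mK}+\frac{\varepsilon^2\sigma_l^2}K\Big].$$

Substitute this into (7). The coefficient of $X$ is at most $12/25+1/128<1/2$, and the theorem follows. ∎

### A.4 Proof of Theorem 3

For the second choice of $c$, replace $\Phi$ by $\Phi/(1+\theta)$. This function is still bounded below and satisfies (5).

Put $\hat N_t^2=\|g_t\|^2+\sigma_g^2$ and $r_t=g_t-\nabla\Phi(x_t)$. Lemma 1(b) implies $\hat N_t\ge(1-\varepsilon)N(x_t)$. Hence Lemma 1 gives

$$\|r_t\|\le c\theta\hat N_t,\qquad\|\nabla f(x_t)\|\le\|g_t\|+2\varepsilon\hat N_t .$$

It therefore suffices to prove $\liminf_t\|g_t\|^2\le c^2A\sigma_g^2/(1-c^2A)$.

Suppose this fails. Then there are $\gamma>0$, $\rho<1$ and $t_0$ such that $\|g_t\|\ge\gamma$ and $\Gamma\|r_t\|^2\le\rho^2\|g_t\|^2$ for all $t\ge t_0$. With $p_t=P_tg_t$, inequality (5) gives

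$$\frac{\Phi(x_t)-\Phi(x_{t+1})}\eta\ge\langle g_t,p_t\rangle-\|r_t\|\|p_t\|-\frac{\eta L}2\|p_t\|^2.\tag{8}$$

**FedAdam.** Since $\nu\le G$, we have $\nu\le\sqrt{v_{t,j}}+\nu\le\kappa\nu$. As in the usual proof of Kantorovich's inequality, we sum $(g_{t,j}-\nu p_{t,j})(\kappa\nu p_{t,j}-g_{t,j})\ge0$ over $j$ to get

$$(\kappa+1)\nu\langle g_t,p_t\rangle\ge\|g_t\|^2+\kappa\nu^2\|p_t\|^2 .$$

Thus $(\kappa+1)\nu$ times the right side of (8) is at least

$$\|g_t\|^2+\kappa\nu^2\Big(1-\frac{\eta L}\nu\Big)\|p_t\|^2-(\kappa+1)\nu\|r_t\|\|p_t\|\ \ge\ \|g_t\|^2-\Gamma\|r_t\|^2\ \ge\ (1-\rho^2)\gamma^2 .$$

This contradicts the lower bound on $\Phi$.

**FedAdagrad.** Let $S_t=\nu^2+\sum_{s\le t}\|g_s\|^2$, so that $S_t\ge v_{t,j}$ for every $j$. Since $S_t\to\infty$ and $g_t$ is bounded,

$$\sum_{t=t_0}^T\frac{\|g_t\|^2}{S_t}=(1+o(1))\log S_T .$$

The first inequality in (6) gives $\sum_{t\le T}\|p_t\|^2\le(d+o(1))\log S_T$.

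Divide (8) by $\sqrt{S_t}$ and sum from $t_0$ to $T$. The weights decrease and $\Phi$ is bounded below, so summation by parts bounds the left side from above, uniformly in $T$. The three terms on the right behave as follows.

- The first sums to at least $(1-o(1))\log S_T$, because $\langle g_t,p_t\rangle\ge\|g_t\|^2/(\sqrt{S_t}+\nu)$.
- The second sums to at most $(\rho+o(1))\log S_T$ in absolute value, by Cauchy–Schwarz and $\|r_t\|\le\rho\|g_t\|/\sqrt d$.
- The third sums to $o(\log S_T)$, because $1/\sqrt{S_t}\to0$.

So the right side tends to infinity, which is a contradiction. ∎

### A.5 Proof of Theorem 4

The following setup is shared by all three examples. Let $e_u$ be a coordinate vector, and let $e_y$ be the unit vector with equal positive entries on $n$ other coordinates. Write $u=\langle e_u,x\rangle$ and $y=\langle e_y,x\rangle$. For $\gamma,\lambda>0$, put

$$\ell(x)=\gamma u-\lambda y .$$

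Given $\ell_*>0$, let $\chi$ be a smooth function that vanishes on $(-\infty,0]$, has slope one on $[\ell_*,\infty)$, and satisfies $0\le\chi''\le2/\ell_*$.

Fix $g_u>0$ and $0<g_-\le g_+$. Call round $t$ *good* if the restriction of $g_t$ to these $n+1$ coordinates is $g_ue_u+g_{t,y}e_y$ with $g_{t,y}\in[g_-,g_+]$.

**Lemma 3.** Suppose that

$$\begin{aligned}\lambda g_-&>\gamma g_+/\sqrt n&&\text{(FedAdagrad)},\\\lambda g_-&>\gamma\big(\nu+g_+/\sqrt n\big)&&\text{(FedAdam)},\\\sqrt{\beta_2}\,\lambda g_-&>\gamma\big(\nu+g_+\sqrt{2/n}\big)&&\text{(FedYogi)}.\end{aligned}\tag{9}$$

Then there is a deterministic sequence $c_t\to\infty$, independent of $x_0$, such that $\ell(x_t)\ge\ell(x_0)+c_t$ whenever all rounds before $t$ are good. For FedAdagrad, if $\lambda g_-\ge2\gamma g_+/\sqrt n$, we can take $\inf_tc_t\ge-8\eta\gamma^2\nu/(\lambda g_-)$.

*Proof.* While the rounds are good, the $n$ coordinates of $e_y$ share one accumulator value $v_{t,y}$. Their squared inputs lie in $[g_-^2/n,\,g_+^2/n]$. Moreover,

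$$\ell(x_{t+1})-\ell(x_t)\ge\eta(1-\beta_1^{t+1})E_t,\qquad E_t=\frac{\lambda g_-}{\sqrt{v_{t,y}}+\nu}-\frac{\gamma g_u}{\sqrt{v_{t,u}}+\nu}\ge-\frac{\gamma g_u}\nu .$$

For FedAdam, $v_{t,u}\to g_u^2$ and $v_{t,y}\le\beta_2^{t+1}\nu^2+g_+^2/n$. For FedYogi, each accumulator moves toward its squared input by $1-\beta_2$ times that squared input. After a bounded number of rounds, $v_{t,u}\ge\beta_2g_u^2$ and $v_{t,y}\le2g_+^2/n$ therefore hold and persist. In both cases, (9) makes $E_t$ exceed a positive constant after a deterministic number of rounds.

For FedAdagrad,

$$E_t\ge\frac{\lambda g_-}{2\nu+g_+\sqrt{(t+1)/n}}-\frac\gamma{\sqrt{t+1}}.$$

By (9), this is eventually at least a positive multiple of $t^{-1/2}$. Under the stronger condition it is nonnegative once $\sqrt{t+1}\ge4\gamma\nu/(\lambda g_-)$. Summing $\eta\gamma/\sqrt{t+1}$ over the earlier rounds gives the last claim. ∎

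**A function whose local steps form a translation.** Put

$$a=\frac\varepsilon{16},\quad\omega=\frac{2\pi}K,\quad b=\frac{a^2\sin\omega}{2\omega},\quad\gamma=\frac G2,\quad\lambda=\frac{b\gamma}4,\quad p=\frac{\gamma+\lambda}{\sqrt2\,(1+b)}.$$

Since $K\ge3$, we have $a^2/5\le b\le a^2/2$. The map $H(\phi)=\frac{\eta_lp}\omega(\phi+a\sin\phi)$ is a diffeomorphism of $\mathbb R$. Define $h$ by $h(0)=0$ and

$$h'(H(\phi))=\frac{H(\phi)-H(\phi-\omega)}{\eta_l}=p+\frac{pa}\omega\big(\sin\phi-\sin(\phi-\omega)\big).$$

A gradient step on $h$ sends $H(\phi)$ to $H(\phi-\omega)$. Hence $K$ steps translate every point by $-\eta_lKp$, and the pseudo-gradient of $h$ equals $p$ everywhere.

The derivative $h'$ has period $\eta_lKp$. Its mean over a period is larger than $p$:

$$\frac1{2\pi}\int_0^{2\pi}h'(H(\phi))(1+a\cos\phi)\,d\phi=p(1+b).$$

So $\psi(s)=h(s)-p(1+b)s$ is periodic. It satisfies $|\psi'|\le2ap\le G/16$ and $|\psi|\le G^2/L$. Also,

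$$|\psi''(H(\phi))|=\frac{a\,|\cos\phi-\cos(\phi-\omega)|}{\eta_l(1+a\cos\phi)}\le\frac{a\omega}{\eta_l(1-a)}\le\frac L2 .$$

**The loss.** Take $n=d-1$, $e=(e_u-e_y)/\sqrt2$ and $\ell_*=4G^2/L$. Define

$$f_0(x)=\ell(x)+\psi(\langle e,x\rangle),\qquad f=\chi\circ f_0 .$$

Then $G/4\le\|\nabla f_0\|\le G$. It follows that $f$ is nonnegative, $L$-smooth and satisfies Assumption 3.

The slope of $\ell$ along $e$ is $p(1+b)$. Thus $f_0$ is $h(\langle e,x\rangle)$ plus a linear function of the directions orthogonal to $e$. Its pseudo-gradient is the constant vector

$$\nabla\ell-bp\,e=g_ue_u+g_ye_y,\qquad g_u=\gamma-\frac{bp}{\sqrt2}>0,\qquad g_y=\frac{bp}{\sqrt2}-\lambda\in[\lambda/2,\lambda].$$

Local steps change $f_0$ by at most $\eta_lKG^2\le G^2/L$ within a round. So $f$ has this same pseudo-gradient wherever $\ell\ge6G^2/L$.

**Divergence.** Apply Lemma 3 with $g_-=g_+=g_y$. Since $\lambda=\Theta(\varepsilon^2G)$ and $\nu=G/(\kappa-1)$, its conditions hold when $C$ is large, including the stronger one for FedAdagrad. Start at any point with $\ell(x_0)\ge6G^2/L-\inf_tc_t$. By induction, every round is good and $\nabla f(x_t)=\nabla f_0(x_t)$. Moreover, $\ell(x_t)\to\infty$, so $f(x_t)\to\infty$. The last claim of Lemma 3 gives the bound on the initial gap. ∎

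### A.6 Proof of Theorem 5

We need a function that nearly attains Lemma 1(d) at every point of a line.

**Lemma 4.** Let $\iota\in(0,1/10)$ and $R>0$, and let $\mathcal I\subset(0,\infty)$ be compact. There are a finite-dimensional Euclidean space $\mathcal W$ and a $(1-\iota)L$-smooth function $W$ on $\mathbb R\times\mathcal W$, with bounded derivatives of all orders, such that

$$(1+\dim\mathcal W)\sup\|\nabla W\|^2\le R^2 .$$

Moreover, the following holds for all sufficiently small $\varepsilon$, all $K\ge2$ and all $p\in\mathcal I$. Run $K$ gradient steps on $ps\pm W(s,w)$ from $(s_0,0)$. The two signs give opposite $w$-trajectories. The average of $\pm\partial_sW$ over the $K$ query points equals $-2\alpha\theta p$, where $\alpha\in[1-4\iota,1]$ depends on neither $s_0$ nor the sign.

*Proof.* Choose a trigonometric polynomial $Q$ with $|Q''|\le1-\iota$ and $\alpha_0:=\mathbb E\,Q''(\phi)^2\ge1-3\iota$, where $\phi$ is uniform over a period. For example, let $Q''$ be $1-\iota$ times a Fejér mean of a square wave, of sufficiently high order. Let $\mathcal W$ consist of the real trigonometric polynomials with this period and at most this degree, with norm $\|w\|^2=\mathbb E\,w(\phi)^2$. Define

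$$W(s,w)=\frac L2\,\mathbb E\big[Q(s+\phi+w(\phi))-Q(s+\phi-w(\phi))\big].$$

Its second derivative in a direction $(a,b)$ has absolute value at most

$$\frac{(1-\iota)L}2\,\mathbb E\big[(a+b(\phi))^2+(a-b(\phi))^2\big]=(1-\iota)L\,(a^2+\|b\|^2).$$

Similarly, $\|\nabla W\|\le L\sup|Q'|$. Replacing $Q$ by $\omega^{-2}Q(\omega\,\cdot)$ for large $\omega$ makes this as small as required, without changing $\alpha_0$ or $\dim\mathcal W$. Higher derivatives are bounded because $\mathcal W$ has finite dimension.

The function $W$ is odd in $w$, which proves the claims about the sign. It is invariant under the isometries $(s,w)\mapsto(s+c,\,w(\cdot+c))$, which proves independence of $s_0$.

It remains to estimate $\alpha$, and we take the plus sign. The implied constants below depend only on $L$, $W$ and $\mathcal I$. Put $V(s)=LQ'(s+\cdot)\in\mathcal W$. By oddness,

$$\nabla_wW=V(s)+O(\|w\|^2),\qquad\partial_sW=\langle V'(s),w\rangle+O(\|w\|^3).$$

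The norm of $V(s)$ is constant, so $\langle V',V\rangle=0$. Also $\|V'\|^2=\alpha_0L^2$. Along the local trajectory, $\|w_k\|=O(\varepsilon)$. Therefore

$$w_k=-\eta_l\sum_{j<k}V(s_j)+O(\varepsilon^3),\qquad s_j-s_k=(k-j)\eta_lp+O(\varepsilon^2).$$

Taylor expansion gives $\langle V'(s_k),V(s_j)\rangle=\alpha_0L^2(k-j)\eta_lp+O(\varepsilon^2)$. Hence

$$\partial_sW(s_k,w_k)=-\alpha_0\eta_l^2L^2p\,\frac{k(k+1)}2+O(\varepsilon^3).$$

The average over $k$ is $-2\alpha_0\theta p+O(\varepsilon^3)$. Since $\theta\ge\varepsilon^2/16$, we get $\alpha=\alpha_0+O(\varepsilon)$. ∎

**The clients.** Let $\iota$ be small in terms of $\delta$. Put $\sigma=(1-\iota)\sigma_g$ and $\bar N=\sqrt{\gamma^2+\sigma^2}$. The hypothesis of the theorem gives

$$A_\gamma\bar N^2\ge(1+\delta)(1-\iota)^2\gamma^2.\tag{10}$$

Apply Lemma 4 with $\mathcal I=[\bar N/2,2\bar N]$ and $R=\min\{G-\gamma,\sqrt{\sigma_g^2-\sigma^2}\}$. Split the coordinates into four groups:

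- the coordinate $u$;
- orthonormal coordinates for $w\in\mathcal W$;
- $\lceil\sigma^2/\gamma^2\rceil$ coordinates, carrying a unit vector $e_q$ with equal entries;
- the remaining $n=d-O(1)$ coordinates, carrying $e_y$.

The hypotheses force $d\to\infty$ as $\varepsilon\to0$, so there is room for these groups and $n/d\to1$.

We will choose $0<\lambda\le\theta\bar N$, so that $\lambda\le\gamma$ for small $\varepsilon$. Set $\ell_*=4\gamma^2/(\iota L)$. For $a,b\in\{-1,1\}$, define

$$n_a=\frac1{\sqrt2}\Big(\frac{\gamma e_u+a\sigma e_q}{\bar N}-e_y\Big),\qquad F_{ab}(x)=\chi(\ell(x))+a\sigma\langle e_q,x\rangle+b\,W(\langle n_a,x\rangle,w).$$

The average loss $f=\chi\circ\ell$ is convex and nonnegative. Each $n_a$ is a unit vector, so each $F_{ab}$ has smoothness at most $\iota L+(1-\iota)L=L$. Its partial derivatives are at most $\gamma+R\le G$ in absolute value. Averaging over $b$ removes the cross terms in the heterogeneity, so the coordinatewise bounds in Assumption 2 sum to at most $\sigma^2+R^2\le\sigma_g^2$. Assumption 4 holds with constants independent of $\varepsilon$, $K$ and $d$.

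**The pseudo-gradient.** Suppose $w=0$ and $\ell(x)$ is so large that all local iterates have $\ell\ge\ell_*$. The linear part of each client loss then has slope $p=(\bar N+\lambda)/\sqrt2$ along $n_a$. By Lemma 4, the $w$-components of the client updates cancel, and

$$g(x)=\nabla\ell-\alpha\theta p\,(n_1+n_{-1})=g_ue_u+g_ye_y,$$

where

$$g_u=\gamma\Big(1-\alpha\theta\,\frac{\bar N+\lambda}{\bar N}\Big)>0,\qquad g_y=\alpha\theta(\bar N+\lambda)-\lambda .$$

This vector does not depend on $x$, and $(1-4\iota)\theta\bar N-\lambda\le g_y\le\theta\bar N$. We now verify (9) with $g_-=g_+=g_y$.

For FedAdagrad, take $\lambda=(1-5\iota)\theta\bar N$. Then $g_y>0$. By (10), for small $\iota$ and $\varepsilon$,

$$\lambda^2n=(1-5\iota)^2A_\gamma\bar N^2\,\frac nd>\gamma^2 .$$

For FedAdam and FedYogi, take $\lambda=\theta\bar N/2$. Let $\varsigma=1$ for FedAdam and $\varsigma=\sqrt{\beta_2}$ for FedYogi. By (10),

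$$\varsigma\lambda g_y-\gamma\nu\ge\frac{\varsigma\theta^2\bar N^2}4\Big[1-8\iota-\frac1{(1+\delta)(1-\iota)^2}\Big].$$

The bracket is positive for small $\iota$. The right side then exceeds $\gamma\theta\bar N\sqrt{2/n}$ when $d\ge C\varepsilon^{-4}$ with $C$ large. This proves (9).

Start with $w=0$ and $\ell(x_0)$ sufficiently large. By Lemma 3 and induction, the server keeps $w=0$, every round is good, and $\ell(x_t)\to\infty$. Throughout, $\|\nabla f(x_t)\|=\|\nabla\ell\|\ge\gamma$. ∎

### A.7 Proof of Theorem 6

Take $n=d-1$, $\gamma=G/2$, $\ell_*=4G^2/L$ and

$$\omega=\frac\pi{\eta_l\sqrt K\sigma_l},\qquad\rho=\frac L{2\omega}=\frac{\varepsilon\sigma_l}{2\pi\sqrt K}=\frac G{2\pi\sqrt\Lambda},\qquad\lambda=\frac\rho{18}.$$

Give client $i$ the phase $\varphi_i=\omega y+i\pi$ and the loss

$$F_i(x)=\chi(\ell(x))+\frac\rho\omega\sin\varphi_i .$$

These losses are $L$-smooth. Since $m$ is even, $f=\chi\circ\ell$, and the heterogeneity bound holds with $\sigma_g=\rho$.

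**The noise.** The noise occasionally rounds the phase to a multiple of $2\pi$, without bias. For $U$ uniform on $[0,1)$, put

$$J_0(\varphi,U)=2\pi\lfloor\varphi/(2\pi)+U\rfloor-\varphi .$$

Let $J$ be the convolution of $J_0$, in $\varphi$, with a smooth even probability density supported on $[-\pi/100,\pi/100]$. For every $\varphi$, we have $\mathbb EJ=0$, $\mathbb EJ^2\le\pi^2$ and $|J|\le2\pi$. Convolution leaves $J_0$ unchanged away from its jumps, so $\varphi+J\in2\pi\mathbb Z$ with probability at least $0.99$.

Let $I$ be an independent Bernoulli variable with mean $1/K$. The stochastic gradient is

$$\nabla F_i(x)-\frac{I\,J(\varphi_i,U)}{\eta_l\omega}\,e_y .$$

The added term is a smooth function of $y$ times $e_y$, so this is the gradient of a sample loss. The added term has variance at most $\sigma_l^2/n$ in each of the $n$ coordinates, and norm at most $2\sqrt K\sigma_l$. The lower bound on $d$ therefore gives Assumption 3.

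**The drift.** Within a round, local steps change $\ell$ by at most $(G^2+\sigma_l^2)/L$. Suppose $\ell(x_t)\ge\ell_*+(G^2+\sigma_l^2)/L$.

Apart from the noise, the phase moves by at most $K\eta_l\omega(\rho+\lambda)\le\varepsilon$ in total. The probability that $I=0$ at every step before step $k$ is $\pi_k=(1-1/K)^k$. Conditioning on the last earlier step with $I=1$, if there is one, gives

$$\mathbb E_t\cos\varphi_{i,k}\ge\pi_k\cos\varphi_{i,0}+0.98(1-\pi_k)-\varepsilon .$$

The first term cancels in the average over clients. The average of $1-\pi_k$ over $k<K$ is $(1-1/K)^K\ge1/4$. So the overall mean of the cosines exceeds $1/6$, and $\mathbb E_tg_{t,y}\in[\rho/9,\rho]$.

The clients are independent, so $g_{t,y}$ has conditional variance at most $2(\rho^2+\sigma_l^2/K)/m$. By Chebyshev's inequality, $g_{t,y}\in[\rho/18,2\rho]$ except with probability $O(1/(m\varepsilon^2))$. This probability is at most $1/(2T)$ when $C$ is large.

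**Conclusion.** Apply Lemma 3 with $g_u=\gamma$, $g_-=\rho/18$ and $g_+=2\rho$. Its conditions hold for large $C$, including the stronger one for FedAdagrad. Choose

$$\ell(x_0)=\ell_*+(G^2+\sigma_l^2)/L-\inf_tc_t .$$

By a union bound, the first $T$ rounds are all good with probability at least $1/2$. On that event, $\|\nabla f(x_t)\|\ge G/2$ for all $t<T$. Lemma 3 also gives the bound on the initial gap. ∎

### A.8 Proof of the Corollaries

*Corollary 1.* Along the sequences considered, the constants in Theorem 3 satisfy $c\to1$ and $\Gamma\theta^2\to A$. For FedAdam we have $\kappa\to\infty$, so eventually $\nu\le G$. This gives the upper bound when $A<1$.

For the lower bound, choose any $\gamma>0$ with $\gamma^2/(\gamma^2+\sigma_g^2)<A$, and choose $G$ slightly above $\gamma$. Theorem 5 then applies for some $\delta>0$ and all small $\varepsilon$. The supremum of $\gamma^2/\sigma_g^2$ over these choices is $A/(1-A)$ if $A<1$, and it is infinite otherwise. ∎

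*Corollary 2.* Here $\varepsilon=\Theta(T^{-\alpha})$, $\nu=\Theta(T^\alpha)$ and $\kappa_T=\Theta(T^{1/2-\alpha})$. If $\alpha>1/10$, Theorem 1 applies for large $T$, and its non-drift terms vanish. Its drift term is

$$O\big(T^{-2\alpha}+T^{1/2-5\alpha}+\sigma_l^2\,T^{1/2-3\alpha}\big),$$

which vanishes for $\alpha>\alpha^*$.

If $\sigma_l=0$ and $\alpha<1/10$, Theorem 4 gives a counterexample with $d=O(T^{4\alpha})$ and initial gap $O(T^{5\alpha})$. If $\sigma_l>0$ and $\alpha<1/6$, Theorem 6 gives one with $d=O(T^{2\alpha})$, initial gap $O(T^{3\alpha})$ and heterogeneity tending to zero. Both satisfy the growth restriction. ∎
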